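\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\calR}{\mathcal{R}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\dr}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{On the Convergence Time of Better and Nearly Best Response Dynamics in Random Player-specific Congestion Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In player-specific singleton congestion games, random improvement steps reach a pure Nash equilibrium with probability one. Ackermann and R\"oglin conjectured that random best responses need super-polynomial time on specially constructed games. We ask what happens in typical games. The preferences of $n$ players over $m$ resources are uniformly random, the strategy sets are random and have any common size between a large constant and $m$, and the initial state is independent of the preferences. In each step, a uniformly random unsatisfied player moves.

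Suppose that this player takes a uniformly random better response, or the best of a constant number of them. We prove that for every $C\ge1$ there is an $\varepsilon>0$ such that for $(1-\varepsilon)m\le n\le Cm$ the dynamics needs $e^{\Omega(n)}$ steps with probability $1-e^{-\Omega(n)}$. The same bound holds if the player randomizes only among its $K$ best improving resources, for a large constant $K$, provided that $n/m>1$ is bounded and bounded away from the integers and that the initial state is nearly balanced.

In contrast, exact best responses terminate after $O(m)$ steps with high probability if $n/m$ is bounded by a constant below one and all resources are available to all players. For $n$ slightly below $m$, best responses are therefore exponentially faster than better responses in almost all such games.
\end{abstract}

\section{Introduction}

We investigate how long uncoordinated players need to reach a pure Nash equilibrium in a typical player-specific singleton congestion game. Each player in such a game selects one resource, and its delay is a private, increasing function of the number of players on that resource. Milchtaich~\cite{Mil} showed that best responses can cycle, but that a short sequence of them leads from every state to an equilibrium. Hence, dynamics that make every best response with positive probability terminate almost surely. If all players have the same delay functions, much more is true: with $n$ players and $m$ resources, every improving sequence has length $O(n^2m)$~\cite{Ieong}.

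Ackermann and R\"oglin~\cite{AR} asked whether convergence is also fast with player-specific delays. They proved quadratic bounds for games on trees and circles, and conjectured that random best responses can need super-polynomial time in general. Their candidate is a ring of finely tuned gadgets that keep producing over- and underloaded resources. A construction of this kind does not tell us whether slow convergence is a rare accident or something to be expected. To decide this, we draw the preferences of the players uniformly at random and prove three results. In all of them, the initial state is chosen without knowledge of the preferences.

First, we let the selected player take a uniformly random better response. For every $C\ge1$ there is an $\varepsilon>0$ such that, if $(1-\varepsilon)m\le n\le Cm$, then with probability $1-e^{-\Omega(n)}$ at least $99\%$ of the players are unsatisfied throughout the first $e^{\Omega(n)}$ steps (Theorem~\ref{thm:better}). This holds when all resources are available to everybody, and already for random strategy sets of a large constant size. It also holds for every rule that favors good responses by at most a constant factor. In this range, Milchtaich's short paths exist in every game, but these dynamics find an equilibrium quickly in almost none.

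Second, we let the player randomize only among its $K$ best improving resources. For $K=1$ this is the dynamics of~\cite{AR}. We show that a constant $K$, independent of the size of the strategy sets, already leads to the same exponential bound (Theorem~\ref{thm:top}). Here we assume that $n/m>1$ is bounded and bounded away from the integers, and that the initial state is nearly balanced.

Third, we show that the first result does not extend to exact best responses. They terminate after $O(m)$ steps with high probability if $n/m$ is bounded by a constant below one and all resources are available to everybody (Theorem~\ref{thm:best}). This range overlaps with that of the first result.

The reason for slow convergence is as follows. A player selects a resource because its delay is small at the present congestion. If another player joins, the delay jumps to an ordinary value. The player then needs many moves to find a small delay again, and these moves disturb others. Two obstacles lie between this picture and a proof. A run of exponential length sees the whole game, so the delays cannot be treated as fresh random numbers. We therefore derive estimates that hold in all states at once. Moreover, individual players do run out of better responses, and we must show that such players do not accumulate. We do so with a finite system of inequalities, each of which is defended by the dynamics as long as the others hold.

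Our theorems neither prove nor refute the worst-case conjecture of~\cite{AR}. We leave open the typical behavior of exact best responses for $n\ge m$, and of all our dynamics for unbounded $n/m$. We make no attempt to optimize constants.

\subsection{Definitions and Notations}

A game has players $1,\dots,n$ and a set $\calR$ of $m$ resources. Player $i$ has a strategy set $\Sigma_i\subseteq\calR$ and delays $d^i_r(1)<\dots<d^i_r(n)$ for each resource $r$. We put $d^i_r(n+1)=\infty$ and $\nu=n/m$. In a state $S=(r_1,\dots,r_n)$, the \emph{congestion} $\ell_r$ is the number of players on $r$. We write
\[
x_i=d^i_{r_i}(\ell_{r_i}),\qquad z_i=d^i_{r_i}(1),\qquad B_i(x)=\{s\in\Sigma_i : d^i_s(\ell_s+1)\le x\}.
\]
Thus $x_i$ is the delay of player $i$, and $z_i\le x_i$ changes only when $i$ moves. The elements of $B_i(x_i)$ are the \emph{better responses} of $i$. The player is \emph{unsatisfied} if it has one, and a state without unsatisfied players is a \emph{Nash equilibrium}. The \emph{mass} of a set of players or resources is its cardinality divided by $m$.

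In the \emph{random game} $\Gamma(n,m,\Delta)$, each $\Sigma_i$ is a uniformly random set of $\Delta$ resources, and each function $d^i_r$ is obtained by sorting $n$ uniformly random points of $[0,n]$. All choices are independent. The \emph{type} of a player, that is, the ordering of its delays, is then uniformly distributed over all orderings with increasing delay functions. Since better and best responses depend only on the types, probabilities in $\Gamma(n,m,m)$ are fractions of all games with full strategy sets and without ties, counted up to ordinal equivalence. An initial state is \emph{oblivious} if it does not depend on the delays. It may depend on the strategy sets.

In each step of the dynamics, a uniformly random unsatisfied player $i$ moves to its $j$-th best better response with probability $w_j$. A \emph{rule} specifies these probabilities as a function of the game, the state, and the player. It is \emph{$\varphi$-bounded} if always
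\[
\varphi/|B_i(x_i)|\ \ge\ w_1\ \ge\ w_2\ \ge\ \cdots .
\]
The \emph{random better response dynamics} uses the uniform rule, which is $1$-bounded. Taking the best of $\varphi$ independent uniform better responses is $\varphi$-bounded. The \emph{top-$K$ rule} chooses uniformly among the $\min\{K,|B_i(x_i)|\}$ best better responses, and $K=1$ gives the \emph{random best response dynamics}. All these rules have $w_1>0$, so they terminate almost surely in every game~\cite{Mil}.

\subsection{Related Work}

Rosenthal~\cite{Ros} introduced congestion games with common delays and their potential function. Ieong et al.~\cite{Ieong} applied this function to the ranks of the delays to obtain their polynomial bound. Player-specific games are due to Milchtaich~\cite{Mil}, and the existence of equilibria was extended to matroids in~\cite{ARV}. The work closest to ours is~\cite{AR}. We take from it the over- and underload tokens, as well as the idea that convergence is slow when tokens give rise to new tokens.

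For two-sided matching markets, Ackermann et al.~\cite{AGMRV} constructed instances on which random better and best responses need exponential time. Rudov~\cite{Rud} obtained such bounds by adding a small fraction of suitable agents to a market with a unique stable matching, and reported slow convergence in simulations of random markets.

Dynamics in random games have mostly been studied with payoffs or potential values drawn independently for each state; see~\cite{DG,Hei}. In such two-player games, Amiet, Collevecchio, and Hamza~\cite{ACH} showed that, with high probability, better responses find an equilibrium if there is one, while best responses get trapped. Corollary~\ref{cor:sep} is a separation in the opposite direction. We are not aware of an earlier super-polynomial lower bound for uniformly random player-specific congestion games. Our drift lemma is a standard argument in the style of Hajek~\cite{Haj}.

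\section{A Framework for Random Games}\label{sec:frame}

In this section, we develop the tools common to both lower bounds. We fix an integer $k\ge1$ and a number $\kappa\in(0,1/2]$, and assume
\[
k-1/2\le\nu\le k+1-\kappa .
\]
In every state, the resources with congestion at most $k$ then have mass at least $1-\nu/(k+1)\ge\kappa/(k+1)$.

Constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, depend only on $k$, $\kappa$, and $\varphi$. The notation $o(1)$ refers to $\Delta\to\infty$ for $\varphi$-bounded rules, and to $\min\{K,\Delta/K\}\to\infty$ for the top-$K$ rule. It is uniform in everything else, in particular in $m$ and in the state, and $o(m)$ means $o(1)\cdot m$. We set $N=\Delta^{1/5}$ in the first case and $N=K^{1/(10k+10)}$ in the second.

\subsection{Properties of Random Games}

Let $d$ be one random delay function and $p_y(x)=\Pr[d(y)\le x]$.

\begin{lemma}\label{lem:delay}
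Let $0<x\le n$ and $0<\tau\le1$.
\begin{enumerate}
\item[(a)] $p_y(x)\le x^y$. For fixed $y$, large $n$, and $x\le1$, also $p_y(x)\ge x^y/(3\,y!)$.
\item[(b)] For $y<y'$, the ratio $p_{y'}(x)/p_y(x)$ is at most one and non-decreasing in $x$.
\item[(c)] For $y\le k$, $\Pr[d(k+1)>1\mid d(y)\le x]\ge1/e$.
\item[(d)] $\Pr[d(1)\le\tau\min\{x,1\}\mid d(y)\le x]\le(y+1)\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
The number $X$ of points in $[0,x]$ is binomial with mean $x$, and $p_y(x)=\Pr[X\ge y]$. This gives (a). The ratio of the densities of $d(y')$ and $d(y)$ is proportional to $(x/(n-x))^{y'-y}$ and hence increasing, which gives (b).

For (c), condition on $d(y)=w$. We may assume $w<1$. The larger points are uniform in $[w,n]$, and all of them exceed $1$ with probability at least $(1-1/n)^{n-1}\ge1/e$.

For (d), conditioning on the trial of the $y$-th success shows $\E[X\mid X\ge y]\le y+x$. Given $X$, the points in $[0,x]$ are uniform. So the probability is at most $(y+x)\tau\min\{x,1\}/x\le(y+1)\tau$.
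\end{proof}

For a congestion vector $\ell$ and $A\subseteq\calR$, let
\[
\Lambda_A(x)=\frac{\Delta}{m}\sum_{s\in A}p_{\ell_s+1}(x)
\]
be the expected size of $B_i(x)\cap A$. We write $\Lambda=\Lambda_\calR$, and use $\Lambda_{<y}$ and $\Lambda_{\ge y}$ for the resources with $\ell_s<y$ and $\ell_s\ge y$. By (a), there is a constant $c_0\in(0,1)$ with
\begin{equation}\label{eq:size}
\Lambda(x)\ge c_0\Delta x^{k+1}\quad\text{and}\quad\Lambda_{\ge k}(x)\le\Delta x^{k+1}\qquad\text{for }x\le1 .
\end{equation}
By (b),
\begin{equation}\label{eq:mono}
\Lambda_{<y}(x)/\Lambda(x)\text{ is non-increasing in }x .
\end{equation}
The weights $p_{\ell_s+1}(x)$ decrease with $\ell_s$, so the weighted average of the $\ell_s$ is at most $\nu$. Hence (d) yields
\begin{equation}\label{eq:low}
\frac{\Delta}{m}\sum_s\Pr\bigl[d(\ell_s+1)\le x,\ d(1)\le\tau\min\{x,1\}\bigr]\le(k+3)\tau\Lambda(x).
\end{equation}
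In particular, $\Lambda(\tau x)\le(k+3)\tau\Lambda(x)$ for $x\le1$.

\begin{definition}
Player $i$ is \emph{typical} for $(\ell,A)$ if, for all $x$ with $\Lambda(x)\ge N$, all $t$, and $j\in\{1,k+1\}$, the number
\[
X(x,t)=|\{s\in B_i(x)\cap A: d^i_s(j)\le t\}|
\]
differs from its expectation in the random game by at most $N^{-1/4}\Lambda(x)$. A game is \emph{regular} if for every pair $(\ell,A)$ at most $N^{-1/4}m$ players are not typical.
\end{definition}

\begin{lemma}\label{lem:regular}
For large $N$, the random game is regular with probability at least $1-e^{-m}$.
\end{lemma}

\begin{proof}
Fix $\ell,A,i,j$ and put $\epsilon=N^{-1/4}$. The variable $X(x,t)$ is a sum of independent indicators over a random set of $\Delta$ indices. By Maclaurin's inequality, its moment generating function is at most that of a binomial variable with the same mean. So Chernoff's bounds apply.

Let $N'\in\{N,2N,4N,\dots\}$ and restrict to those $x$ with $\Lambda(x)\le2N'$. There, $\E X(x,t)$ is the distribution function of a measure with total weight at most $2N'$ and continuous marginals. Cut each axis into at most $\lceil8/\epsilon\rceil$ intervals of marginal weight at most $\epsilon N'/4$. At each grid point, a deviation of more than $\epsilon N'/2$ has probability at most $2e^{-\epsilon^2N'/24}$. If there is no such deviation, monotonicity bounds the deviation by $\epsilon N'$ at all points, which suffices whenever $N'\le\Lambda(x)\le2N'$.

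Summing over $N'$ and $j$, a player is not typical with probability at most $e^{-\sqrt N/30}$. The players are independent, and there are at most $2^{n+2m}$ pairs $(\ell,A)$. So the game is not regular with probability at most $2^{2n+2m}e^{-\epsilon m\sqrt N/30}\le e^{-m}$.
\end{proof}

From now until the end of Section~\ref{sec:top}, statements about single states assume that the game is regular.

\subsection{A Single Step}

\begin{lemma}\label{lem:uniform}
Fix a state and $A\subseteq\calR$. For all but $o(m)$ players $i$ and all $\theta$ with $\Lambda(\theta)\ge N$, we have $|B_i(\theta)|=(1+o(1))\Lambda(\theta)$, and a uniformly random $s\in B_i(\theta)$ satisfies
\begin{enumerate}
\item[(a)] $\Pr[s\in A]=\Lambda_A(\theta)/\Lambda(\theta)+o(1)$,
\item[(b)] $\Pr[d^i_s(k+1)>1]\ge\Lambda_{<k}(\theta)/(e\Lambda(\theta))-o(1)$,
\item[(c)] $\Pr[d^i_s(1)\le\tau\min\{\theta,1\}]\le(k+3)\tau+o(1)$ for all $\tau>0$.
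\end{enumerate}
\end{lemma}

\begin{proof}
Take the players that are typical for $\calR$, for $A$, and for $\{s:\ell_s<k\}$, and use Lemma~\ref{lem:delay}(c) and~\eqref{eq:low}.
\end{proof}

We call player $i$ \emph{mobile} if $\Lambda(x_i)\ge N^2$, and denote the mass of the other players by $\iota$. All but $o(m)$ mobile players are unsatisfied. If $i$ moves, we write $s_i$ for its new resource and $z_i'=d^i_{s_i}(1)$.

\begin{lemma}\label{lem:threshold}
Every mobile player has a possibly random threshold $\theta_i$ with $\Lambda(\theta_i)\ge N$ such that, for all but $o(m)$ of these players, $s_i$ is within total variation distance $o(1)$ of a uniform element of $B_i(\theta_i)$. For the top-$K$ rule we can take $\theta_i=\min\{x_i,x^*\}$, where $\Lambda(x^*)=K$.
\end{lemma}

\begin{proof}
A $\varphi$-bounded rule can be executed by drawing $J=j$ with probability $j(w_j-w_{j+1})$ and choosing uniformly among the $J$ best better responses. Let $\theta_i$ be the delay of the $J$-th of them. If $\Lambda(\theta_i)<N$ or if $i$ is satisfied, use $\theta_i=x_i$ instead. For a mobile player that is typical for $\calR$, the replacement occurs only if $J<2N$. This has probability at most $2N\,\E[1/J]=2Nw_1=O(1/N)$.

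For the top-$K$ rule and such a player, both $B_i(\theta_i)$ and the set from which $i$ chooses are initial segments of its list of better responses. Both have size $(1+o(1))\min\{\Lambda(x_i),K\}$.
\end{proof}

We define the \emph{arrival rate} at congestion $y$ by
\[
a_y=\frac1m\sum_{i\text{ mobile}}\E\,\frac{\Delta\,p_{y+1}(\theta_i)}{\Lambda(\theta_i)} .
\]
Then $a_0\ge a_1\ge\cdots$. For every nonnegative function $f$ on $\calR$ that is bounded by a constant,
\begin{equation}\label{eq:flux}
\sum_{i\text{ mobile, unsatisfied}}\E f(s_i)=\sum_s a_{\ell_s}f(s)+o(m).
\end{equation}
For indicator functions this follows from Lemmas~\ref{lem:uniform}(a) and~\ref{lem:threshold}, and in general by integrating over level sets. Note that $f$ may depend on the game and the state.

The \emph{drift} of a function $F$ on states is
\[
\dr F(S)=\sum_{i\text{ unsatisfied}}\E\bigl[F(S')-F(S)\mid i\text{ moves}\bigr],
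\]
where $S'$ is the next state. A \emph{constraint} is an inequality $F\ge c'$ together with an \emph{alarm level} $c>c'$, where $c$ and $c'$ are constants and a move changes $F$ by $O(1/m)$. We treat upper bounds by changing signs.

\begin{lemma}\label{lem:drift}
Let $\calG$ be the set of states satisfying a constant number of constraints, and assume that $\calG$ contains no Nash equilibrium. Suppose that for each constraint $F\ge c$ holds initially, and that $\dr F=\Omega(1)$ in all states of $\calG$ with $F\le c$. Then, for large $m$, the dynamics stays in $\calG$ for $e^{\Omega(m)}$ steps with probability $1-e^{-\Omega(m)}$.
\end{lemma}

\begin{proof}
Fix a constraint and let $Y=\exp(\gamma m(c-F))$ for a small constant $\gamma>0$. In a state of $\calG$ with $F\le c$, the increment of $mF$ is $O(1)$ and has mean at least $\dr F/\nu=\Omega(1)$. By $e^{t}\le1+t+t^2$ for $|t|\le1$, the expectation of $Y$ does not increase. If $F>c$, the next value of $Y$ is at most $2$. Thus, if we stop on leaving $\calG$, then $\E Y\le1+2T$ after $T$ steps. The constraint is violated at that time with probability at most $(1+2T)e^{-\gamma(c-c')m}$. A union bound completes the proof.
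\end{proof}

\subsection{Over- and Underload Tokens}

Adapting~\cite{AR}, we place $(\ell_r-k)^+$ \emph{overload tokens} and $(k-\ell_r)^+$ \emph{underload tokens} on resource $r$. Let $vm$ and $um$ be their total numbers, so that $v-u=\nu-k$.

We call player $i$ \emph{sensitive} if $d^i_{r_i}(k+1)>1$. For $1\le y\le k+1$, let $q_y$ be the mass of the sensitive players on resources with congestion at least $y$. The players counted by $q_{k+1}$ are \emph{exposed}; they have $x_i>1$. We show that sensitive players remain plentiful, and that many overload tokens go along with many exposed players. Put $\beta=\kappa/(6e)$, $\mu_1=\beta/(k+1)$, $\mu_{y+1}=\mu_y/(2k+2)$, and
\[
W_0=eq_1+u-\kappa/2,\qquad W_1=q_1-\beta,\qquad W_y=q_y-\mu_yv^y\quad(2\le y\le k+1).
\]
For a constant $\sigma>0$, the \emph{token constraints} are $W_y\ge-(y+2)\sigma$ for $0\le y\le k+1$, with alarm levels $-(y+1)\sigma$. A move changes each $W_y$ by $O(1/m)$.

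\begin{lemma}\label{lem:tokens}
For every constant $\sigma>0$ there is a constant $\iota_0>0$ with the following property. If a state satisfies the token constraints, $\iota\le\iota_0$, and $W_y\le-(y+1)\sigma$, then $\dr W_y\ge\sigma/2-o(1)$. Moreover, an oblivious initial state has $W_y\ge-\sigma$ for all $y$ with probability $1-e^{-\Omega(m)}$.
\end{lemma}

\begin{proof}
Let $\alpha^-=\frac1m\sum_{s:\ell_s<k}a_{\ell_s}$ and $\alpha^+=\frac1m\sum_{s:\ell_s\ge k}a_{\ell_s}$. Their sum is $\nu-\iota$. Since the rates are non-increasing,
\[
\alpha^+\le a_k\qquad\text{and}\qquad\alpha^-\ge(u/k)(\nu-\iota)\ge u/2-\iota .
\]
A move from $r$ to $s$ changes $um$ by $\mathbf 1[\ell_r\le k]-\mathbf 1[\ell_s<k]$, and $vm$ by $\mathbf 1[\ell_s\ge k]-\mathbf 1[\ell_r>k]$. The players at congestion at most $k$ have mass at least $k\kappa/(k+1)-u$. The others have mass at least $v$. By~\eqref{eq:flux},
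\begin{align}
\dr u&\ge\kappa/2-u-\alpha^--O(\iota)-o(1),\label{eq:u}\\
\dr u=\dr v&\le\alpha^+-v+O(\iota)+o(1).\label{eq:v}
\end{align}
In the rest of this proof we omit errors of the form $O(\iota)+o(1)$. Lemma~\ref{lem:uniform}(b) gives $\dr q_1\ge\alpha^-/e-q_1$. Therefore
\[
\dr W_0\ge-W_0,\qquad \dr W_1\ge\frac{u}{2e}-q_1=\frac{W_0}{2e}-\frac32W_1 .
\]
This proves the first claim for $W_0$ and $W_1$.

Now let $1\le y\le k$. A player stops being counted by $q_{y+1}$ only if it moves, or if its congestion is exactly $y+1$ and one of the $y$ others moves. A sensitive player at congestion $y$ starts being counted when somebody arrives. As $a_y\ge\alpha^+$, we get $\dr q_{y+1}\ge\alpha^+(q_y-q_{y+1})-(y+1)q_{y+1}$. Also $\dr(v^{y+1})=(y+1)v^y\dr v+O(1/m)$. Hence
\begin{align*}
\dr W_{y+1}&\ge\alpha^+\bigl(q_y-q_{y+1}-(y+1)\mu_{y+1}v^y\bigr)-(y+1)W_{y+1}\\
&\ge\alpha^+(W_y-W_{y+1})-(y+1)W_{y+1}.
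\end{align*}
Here we used $q_y\ge W_y+\mu_yv^y$ and $\mu_y\ge\mu_{y+1}(v+y+1)$, which hold because $v\le k+1$. If $W_{y+1}\le-(y+2)\sigma\le W_y$, the last line is at least $\sigma$.

In an oblivious state, the players are sensitive independently, each with probability at least $1/2$. By Hoeffding's inequality, with probability $1-e^{-\Omega(m)}$ we have $q_1\ge\nu/2-\sigma/3$ and $q_y\ge v/2-\sigma/3$ for all $y$. As $\nu\ge1/2$ and $\mu_yv^y\le v/2$, the second claim follows.
\end{proof}

\subsection{The Impact of Players with Small Delays}

Lemma~\ref{lem:tokens} requires that most players are mobile. The following potential ensures this. A move typically reduces a delay only by a constant factor, whereas a constant number of arrivals can lift it by a much larger factor.

Let $H\ge2$ be a constant integer, let $a_*>0$ be a constant, and let $0<\eta<\eta'\le1$ with $\eta/\eta'=o(1)$. Let $\xi(z)$ equal $1$ for $z\le\eta$, equal $0$ for $z\ge\eta'$, and be linear in $\ln z$ in between. Player $i$ is \emph{liftable} if $d^i_{r_i}(H)\ge\eta'$. Define
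\[
b_y=\frac{(1+H/a_*)^{\min\{y,H\}-H}}{H+1},\qquad
\Xi=\frac1m\sum_i\xi(z_i)\bigl(1-b_{\ell_{r_i}}\mathbf 1[i\text{ liftable}]\bigr).
\]
A move changes $\Xi$ by $O(1/m)$, and the players with $x_i\le\eta$ have mass at most $2\Xi$. If $i$ is mobile and unsatisfied, let $\pi_i$ be the probability that it is liftable after its move. Otherwise let $\pi_i=0$.

\begin{lemma}\label{lem:lift}
Suppose that in a state
\begin{enumerate}
\item[(i)] all players with $x_i\ge\eta$ are mobile,
\item[(ii)] $a_{H-1}\ge a_*$, and
\item[(iii)] all but $o(m)$ mobile players satisfy $\Pr[z_i'\le\tau\min\{x_i,\eta'\}]\le O(\tau)+o(1)$ for all $\tau>0$.
\end{enumerate}
Then
\[
\dr\Xi\le-\frac{b_1}{m}\Bigl(\sum_i\xi(z_i)-\sum_{i\text{ not liftable}}(1-\pi_i)\xi(x_i)\Bigr)+o(1).
\]
In particular, $\dr\Xi\le-b_1\Xi+o(1)$ if all but $o(m)$ players are liftable.
\end{lemma}

\begin{proof}
We bound the drift of each summand of $m\Xi$. The own moves of $o(m)$ exceptional players change the total bound by $o(m)$, so we ignore these exceptions.

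If $\xi(z_i')-\xi(x_i)>t$, then $z_i'<(\eta/\eta')^t\min\{x_i,\eta'\}$. Integrating (iii) over $t\in[0,1]$ gives $\E(\xi(z_i')-\xi(x_i))^+=o(1)$ for mobile players. So after its own move, the summand of $i$ has expectation at most
\[
\xi(x_i)(1-b_1\pi_i)+o(1).
\]
For the other players the same bound is trivial, as $\xi(x_i)=\xi(z_i)=1$ by (i). Recall that $\xi(x_i)\le\xi(z_i)$. We distinguish three cases and omit the $o(1)$ terms.

If $i$ is not liftable, only its own move matters. The drift is at most $\xi(x_i)(1-b_1\pi_i)-\xi(z_i)\le-b_1\bigl(\xi(z_i)-(1-\pi_i)\xi(x_i)\bigr)$.

If $i$ is liftable and has congestion $y<H$, then a move of any of the $y$ players on its resource adds at most $b_y\xi(z_i)$. An arrival subtracts $(H/a_*)b_y\xi(z_i)$. By~\eqref{eq:flux}, applied to the sum over all such $i$, we may count arrivals with rate $a_y\ge a_*$. The drift is at most $(y-H)b_y\xi(z_i)\le-b_1\xi(z_i)$.

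If $i$ is liftable and has congestion at least $H$, then $x_i\ge\eta'$. So $i$ is mobile, and its own move subtracts $(1-b_H)\xi(z_i)$. Moves of others matter only at congestion exactly $H$, and add at most $(H-1)b_H\xi(z_i)$ in total. The drift is at most $-b_H\xi(z_i)\le-b_1\xi(z_i)$.
\end{proof}

\section{Random Games with Better Responses}

In this section, we prove the following lower bound.

\begin{theorem}\label{thm:better}
For all $C\ge1$ and $\varphi\ge1$ there are $\varepsilon,\delta>0$ and $\Delta_0$ with the following property. Let $(1-\varepsilon)m\le n\le Cm$ and $\Delta_0\le\Delta\le m$, and run any $\varphi$-bounded rule on $\Gamma(n,m,\Delta)$ from any oblivious initial state. With probability at least $1-e^{-\delta m}$ over the game and the dynamics, at least $99\%$ of the players are unsatisfied in each of the first $e^{\delta m}$ steps.
\end{theorem}

We first work with fixed $k$ and $\kappa$. The main task is to keep the arrival rates bounded from below. If there are many overload tokens, the exposed players do this. If $\nu$ is close to $k$, however, there may be very few tokens. In this case we show that players with large delays multiply.

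\subsection{The Impact of Players with Large Delays}

Let $D=\varphi(k+3)$. The rule gives each better response at most $\varphi$ times its uniform probability. By Lemma~\ref{lem:uniform}(c) with $\theta=x_i$, all but $o(m)$ mobile players therefore satisfy
\begin{equation}\label{eq:descent}
\Pr[z_i'\le\tau\min\{x_i,1\}]\le D\tau+o(1).
\end{equation}
We fix the following constants, in this order:
\begin{gather*}
C_1=2+\ln D,\qquad \lambda=\frac{12(C_1+1)}{\beta},\qquad Q=2\lambda(k+1),\qquad \bar p_y=\frac{(e^{-Q}/(2D))^{y+1}}{3\,(y+1)!},\\
\varepsilon=\min\Bigl\{\frac{\bar p_k}{2},\frac{\beta}{12k+4}\Bigr\},\qquad\psi=\frac{\mu_{k+1}\varepsilon^{k+1}}{2},\qquad\sigma=\frac{\psi}{k+3}.
\end{gather*}
Let $h$ be the mass of the players with $x_i\ge e^{-Q}$. They are mobile by~\eqref{eq:size}. Let $\varrho_y$ be the mass of the resources with congestion below $y$.

\begin{lemma}\label{lem:rates}
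For every fixed $y$, we have $a_y\ge\dfrac h3\cdot\dfrac{\bar p_y}{\bar p_y+\varrho_y}-o(1)$.
\end{lemma}

\begin{proof}
We have $z_i'\le\theta_i$. By~\eqref{eq:descent}, all but $o(m)$ of the players counted by $h$ thus have $\theta_i\ge e^{-Q}/(2D)$ with probability at least $1/3$. In that case $p_{y+1}(\theta_i)\ge\bar p_y$. The claim follows from $\Lambda(\theta)\le\Delta(p_{y+1}(\theta)+\varrho_y)$.
\end{proof}

Let $\zeta(z)=(Q+\ln\min\{z,1\})^+$. Up to a constant factor, $\zeta(z_i)$ measures how many moves player $i$ can expect to make before it stops being counted by $h$. We call a player \emph{charged} if it is exposed and $\zeta(z_i)\le Q/2$. Let $g$ be the mass of the charged players, and
\[
\Psi=\frac1m\sum_i\zeta(z_i)+\lambda g .
\]
A move changes $\Psi$ by $O(1/m)$. Only players counted by $h$ contribute to $\Psi$, and every exposed player contributes at least $\lambda/m$. Hence
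\begin{equation}\label{eq:psi}
q_{k+1}\le\Psi\le2Qh .
\end{equation}

\begin{lemma}\label{lem:amplify}
Let $\nu\ge k-\varepsilon$. If a state satisfies the token constraints and $\psi/2\le\Psi\le\psi$, then $\dr\Psi\ge\psi/(4Q)-o(1)$.
\end{lemma}

\begin{proof}
If $v>\varepsilon$, the last token constraint gives $q_{k+1}>2\psi-(k+3)\sigma=\psi$, contradicting~\eqref{eq:psi}. So $v\le\varepsilon$ and $\varrho_k\le u\le2\varepsilon\le\bar p_k$. By Lemma~\ref{lem:rates}, $a_k\ge h/6-o(1)$.

Consider the sensitive players with congestion exactly $k$ and $\zeta(z_i)\le Q/2$. Their mass is at least
\[
q_1-ku-(k+1)v-2\Psi/Q\ \ge\ \beta-3\sigma-(3k+1)\varepsilon-\psi\ \ge\ \beta/2 .
\]
Each of them becomes charged when somebody arrives. A charged player can lose its status through the moves of at most $k+1$ players. By~\eqref{eq:flux},
\[
\dr g\ge\beta h/12-(k+1)g-o(1).
\]
By~\eqref{eq:descent}, all but $o(m)$ of the players counted by $h$ satisfy
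\[
\E(\zeta(x_i)-\zeta(z_i'))^+\le\int_0^Q\min\{1,De^{-t}\}\,dt+o(1)\le C_1 .
\]
So a move of such a player reduces $\zeta(z_i)$ by at most $C_1$ in expectation. If the player is charged, then $\zeta(x_i)=Q$, and the move increases $\zeta(z_i)$ by at least $Q/2-C_1$ in expectation. Players not counted by $h$ have $\zeta(z_i)=0$ and lose nothing. Altogether,
\[
\dr\Psi\ge\Bigl(\frac{\lambda\beta}{12}-C_1\Bigr)h+\Bigl(\frac Q2-\lambda(k+1)\Bigr)g-o(1)=h-o(1),
\]
and~\eqref{eq:psi} completes the proof.
\end{proof}

\subsection{Analyzing the Convergence Time}

\begin{proof}[Proof of Theorem~\ref{thm:better}]
First let $k-\varepsilon\le\nu\le k+1-\kappa$, with $\varepsilon$ as above. We use the potential $\Xi$ with
\[
\eta=\Delta^{-1/(2k+2)},\qquad\eta'=\sqrt\eta,\qquad H=8(k+1),\qquad a_*=\frac{\psi\,\bar p_{H-1}}{25\,Q}.
\]
A player has a resource $s\in\Sigma_i$ with $d^i_s(H)<\eta'$ with probability at most $\Delta(\eta')^H=1/\Delta$. There are more than $m/\sqrt{\ln\Delta}$ such players with probability at most $2^n\Delta^{-m/\sqrt{\ln\Delta}}\le e^{-m}$. By this and Lemma~\ref{lem:regular}, we may assume that the game is regular and that all but $o(m)$ players are liftable in every state.

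Let $\omega=\min\{\iota_0/4,10^{-3}\}$. Let $\calG$ be defined by the token constraints, by $\Psi\ge\psi/2$ with alarm level $\psi$, and by $\Xi\le2\omega$ with alarm level $\omega$. We verify the assumptions of Lemma~\ref{lem:drift}.

By~\eqref{eq:size}, $\Lambda(\eta)\ge c_0\sqrt\Delta\ge N^2$. So condition (i) of Lemma~\ref{lem:lift} holds, and $\iota\le2\Xi\le4\omega$ in $\calG$. In particular, $99\%$ of the players are unsatisfied in every state of $\calG$. Lemmas~\ref{lem:tokens} and~\ref{lem:amplify} give the required drift of the $W_y$ and of $\Psi$. In $\calG$ we have $h\ge\psi/(4Q)$, so Lemma~\ref{lem:rates} gives condition (ii). Condition (iii) follows from~\eqref{eq:descent}. Thus $\dr\Xi\le-b_1\omega+o(1)$ whenever $\Xi\ge\omega$.

In the initial state the $z_i$ are independent, with $\Pr[z_i>1]\ge1/4$ and $\Pr[z_i<\eta']=o(1)$. So $\Psi\ge Q/10\ge\psi$ and $\Xi\le\omega$ with probability $1-e^{-\Omega(m)}$, and Lemma~\ref{lem:tokens} covers the $W_y$. For a large enough constant $\Delta_0$, Lemma~\ref{lem:drift} proves the claim in this range of $\nu$.

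Finally, we cover all densities from the top down. Apply the above with $k=\lceil C\rceil$ and $\kappa=1/2$, and call the resulting constant $\varepsilon_k$. For each smaller $k\ge1$ in turn, apply it with $\kappa=\varepsilon_{k+1}$ to obtain $\varepsilon_k$. These finitely many ranges cover $[1-\varepsilon_1,C]$.
\end{proof}

\section{Random Games with Nearly Best Responses}\label{sec:top}

For large strategy sets, the top-$K$ rule is far from being $\varphi$-bounded. A single move takes a player almost to its optimum, and high congestions hardly occur. Nevertheless, convergence is slow.

\begin{theorem}\label{thm:top}
For every integer $k\ge1$ and every $\kappa\in(0,1/2]$ there are $\varepsilon,\delta>0$ and $K_0$ with the following property. Let $k+\kappa\le n/m\le k+1-\kappa$ and $K_0\le K\le\Delta\le m$, and run the top-$K$ rule on $\Gamma(n,m,\Delta)$ from an oblivious initial state. With probability at least $1-e^{-\delta m}$ the following holds. If $\sum_r(k-\ell_r)^+\le\varepsilon m$ initially, then at least $99\%$ of the players are unsatisfied in each of the first $e^{\delta m}$ steps.
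\end{theorem}

For $\Delta=m$, every fixed assignment that spreads the players as evenly as possible is such an initial state.

The top-$K$ rule is $(\Delta/K)$-bounded, so Theorem~\ref{thm:better} covers every bounded range of $\Delta/K$. It therefore suffices to consider large $\min\{K,\Delta/K\}$, as in Section~\ref{sec:frame}. We now have $v\ge\kappa$ in every state, so exposed players are always plentiful. The new difficulty is that a vanishing fraction of underloaded resources can attract almost all moves. We first show that their number regulates itself.

\subsection{The Number of Underloaded Resources}

Put $\chi=\kappa/(4k+4)$ and define $\eta_0<\eta_1<\eta_2<\eta_3=o(1)$ by
\[
\Delta\eta_0^{k+1}=K^{-1/(4k)},\quad\Delta\eta_1^{k+1}=K^{-1/(8k)},\quad\Delta\eta_2^{k+1}=\sqrt K,\quad\Delta\eta_3^{k+1}=\chi K .
\]
By~\eqref{eq:size}, $x^*=o(1)$ and all players with $x_i\ge\eta_2$ are mobile. Let $\iota'\ge\iota$ be the mass of the players with $x_i<\eta_2$. For $1\le y\le k$, let
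\[
U_y=\sum_r(y-\ell_r)^+,\qquad T_y=\frac{kKm}{\Delta\,p_y(\eta_3)},\qquad M=|\{r:\ell_r<k\}|,\qquad T_0=\frac{\chi c_0\eta_2m}{2}.
\]
For $0\le y\le k$ we have $T_y=o(m)$ and $1/T_y=o(1)$. A state has a \emph{surplus} if $U_y\ge2T_y$ for some $y\ge1$, and a \emph{shortage} if $M\le T_0$. If it has neither, it is \emph{normal}. The choice of $T_y$ has two consequences:
\begin{align}
U_y\ge T_y\ &\Longrightarrow\ \Lambda_{<y}(\eta_3)\ge K,\text{ and hence }x^*\le\eta_3,\label{eq:many}\\
U_y\le2T_y\ &\Longrightarrow\ \text{the resources with }\ell_s=y-1\text{ contribute at most }2kK\text{ to }\Lambda(\eta_3).\label{eq:few}
\end{align}

Let $f_T$ be the function that vanishes on $(-\infty,T]$ and has derivative $\min\{t/T-1,1\}$ at $t\ge T$. Define
\[
\Phi=\frac1m\Bigl(\frac{2(k+1)^2}{\kappa}f_{T_k}(U_k)+\sum_{y=1}^{k-1}f_{T_y}(U_y)+f_{T_0}(3T_0-M)\Bigr).
\]
A move changes $\Phi$ by $O(1/m)$. We have $0\le\Phi\le O(u)+o(1)$, and in normal states both $u$ and $\Phi$ are $o(1)$.

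\begin{lemma}\label{lem:phi}
Suppose that $\iota'$ is at most a sufficiently small constant. Then $\dr\Phi\le o(1)$. If the state is not normal, then $\dr\Phi\le-\Omega(1)$.
\end{lemma}

\begin{proof}
If a move changes $U$ by at most one, then $\dr(f_T(U)/m)=f_T'(U)\,\dr(U/m)+O(1/T)$. We consider the three parts of $\Phi$.

If $U_k\ge T_k$, then $\theta_i\le x^*\le\eta_3$ by~\eqref{eq:many}. By~\eqref{eq:mono} and~\eqref{eq:size}, $\Lambda_{\ge k}(\theta_i)/\Lambda(\theta_i)\le\Lambda_{\ge k}(x^*)/K\le\chi$. So $\alpha^+\le\kappa/4$, and~\eqref{eq:v} gives $\dr u\le-\kappa/2$. Thus the first part always has drift at most $o(1)$. If $U_k\ge2T_k$, its drift is at most $-(k+1)^2+o(1)$. This outweighs the second part, whose drift is at most $(k-1)(k+1)$.

Now let $U_k<2T_k$ and $y<k$. Only $o(m)$ players have congestion below $k$, so $\dr(U_y/m)\le o(1)$. If there is a surplus, take the largest $y$ with $U_y\ge2T_y$. By~\eqref{eq:many}, \eqref{eq:few}, and~\eqref{eq:size}, we have $\Lambda_{<y}(\eta_3)\ge K$ and $\Lambda_{\ge y}(\eta_3)\le2k^2K$. As $\theta_i\le\eta_3$, \eqref{eq:mono} gives $\Lambda_{<y}(\theta_i)/\Lambda(\theta_i)\ge1/(3k^2)$ for all mobile players. Hence $\dr(U_y/m)\le-\Omega(1)$.

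The third part has a nonzero derivative only if $M\le2T_0$. In this case the players at congestion exactly $k$ have mass at least $\kappa/2-o(1)$, and each departure of such a player adds one to $M$. An arrival at congestion $k-1$ subtracts one. Up to $o(m)$ exceptions, a player with $x_i\ge\eta_2$ makes such an arrival with probability at most
\[
\frac{\Delta M\theta_i^k}{m\Lambda(\theta_i)}+o(1)\le\frac{\chi c_0\Delta\eta_2\theta_i^k}{\Lambda(\theta_i)}+o(1)\le\chi+o(1).
\]
For $\theta_i\ge\eta_2$, the last step follows from~\eqref{eq:size}. Otherwise $\theta_i=x^*$, the denominator is $K$, and the numerator is at most $\chi\sqrt K$. So $\dr(M/m)\ge\kappa/2-\kappa/4-O(\iota')-o(1)\ge\kappa/8$. The third part thus has drift at most $o(1)$, and at most $-\kappa/8+o(1)$ if there is a shortage.
\end{proof}

\begin{lemma}\label{lem:normal}
Let $\sigma=\mu_{k+1}\kappa^{k+1}/(2k+6)$ and $H=k+1$. There is a constant $a_*>0$ such that conditions (i)--(iii) of Lemma~\ref{lem:lift} hold in all normal states satisfying the token constraints, both for $(\eta,\eta')=(\eta_0,\eta_1)$ and for $(\eta,\eta')=(\eta_2,\eta_3)$.
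\end{lemma}

\begin{proof}
As there is no shortage,
\[
\Lambda(\eta_0)\ge\frac{\Delta}{m}T_0\,p_k(\eta_0)=\Omega(\Delta\eta_2\eta_0^k)=\Omega\bigl(K^{1/(4k+4)}\bigr).
\]
This exceeds $N^2$ and proves (i). As there is no surplus, \eqref{eq:few} gives $\Lambda(\eta_3)\le3k^2K$. By~\eqref{eq:low}, $x^*\ge\eta_3/(3k^2(k+3))$. So $\theta_i=\Omega(\min\{x_i,\eta_3\})$, and Lemma~\ref{lem:uniform}(c) proves (iii). Exposed players have $\theta_i=x^*$, and their mass is at least $\mu_{k+1}\kappa^{k+1}/2$ by the last token constraint. Hence $a_k\ge q_{k+1}\Delta\,p_{k+1}(x^*)/K=\Omega(1)$, which proves (ii).
\end{proof}

\subsection{Analyzing the Convergence Time}

Let $\Xi_1$ and $\Xi_2$ be the potentials of Lemma~\ref{lem:lift} for $(\eta_0,\eta_1)$ and $(\eta_2,\eta_3)$, with $H$ and $a_*$ as in Lemma~\ref{lem:normal}. Many players need not be liftable for $\Xi_2$. However, they become liftable by moving to underloaded resources, and players with small delays do so at least as often as the others.

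\begin{lemma}\label{lem:share}
Let $c_1=b_1/(e(k+1))$. Every normal state that satisfies the token constraints has $\dr\Xi_2\le-c_1\alpha^-(\Xi_2-\iota)+o(1)$.
\end{lemma}

\begin{proof}
In this proof, all sums are over the mobile players. Let $\alpha_i=\Lambda_{<k}(\theta_i)/\Lambda(\theta_i)$, so that $\sum\alpha_i=m\alpha^-$. Sensitive players are liftable. By Lemma~\ref{lem:uniform}(b), $\pi_i\ge\alpha_i/e-o(1)$ for all but $o(m)$ mobile players. The bracket in Lemma~\ref{lem:lift} is therefore at least
\[
\sum\bigl(\xi(z_i)-\xi(x_i)+\alpha_i\xi(x_i)/e\bigr)-o(m).
\]
By~\eqref{eq:mono}, both $\alpha_i$ and $\xi(x_i)$ are non-increasing functions of $x_i$. Chebyshev's sum inequality gives $\sum\alpha_i\xi(x_i)\ge\frac{\alpha^-}{k+1}\sum\xi(x_i)$. Since $\xi(z_i)\ge\xi(x_i)$, the bracket is at least $\frac{\alpha^-}{e(k+1)}\sum\xi(z_i)-o(m)$. Finally, $\sum\xi(z_i)\ge m(\Xi_2-\iota)$.
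\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:top}]
A player has a resource $s\in\Sigma_i$ with $d^i_s(k+1)<\eta_1$ with probability at most $K^{-1/(8k)}$. There are more than $m/\sqrt{\ln K}$ such players with probability at most $e^{-m}$. So we may assume that the game is regular and that, in every state, all but $o(m)$ players are liftable for $\Xi_1$.

Choose a constant $\omega\le10^{-3}$ such that $6\omega\le\iota_0$, such that Lemma~\ref{lem:phi} applies for $\iota'\le6\omega$, and such that the term $O(\iota)$ in~\eqref{eq:u} is at most $\kappa/8$ for $\iota\le6\omega$. For a large constant $C_2$, put
\[
V_1=\Xi_1+C_2\Phi,\qquad V_2=\Xi_2+C_2\Phi-c_1\omega u/2 .
\]
Let $\calG$ be defined by the token constraints, by $V_1\le\omega/8$ with alarm level $\omega/16$, and by $V_2\le2\omega$ with alarm level $\omega$. As $c_1u\le1$, we have $\Xi_2\le3\omega$ and $\iota\le\iota'\le6\omega$ in $\calG$. So $99\%$ of the players are unsatisfied, and Lemma~\ref{lem:tokens} gives the required drift of the $W_y$.

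The drifts of $\Xi_1$, $\Xi_2$, and $u$ are $O(1)$ in every state. By Lemma~\ref{lem:phi}, we can thus choose $C_2$ such that $\dr V_1,\dr V_2\le-1$ in all states of $\calG$ that are not normal.

Now consider a normal state of $\calG$. Here $u$ and $\Phi$ are $o(1)$, and $\dr\Phi\le o(1)$. If $V_1\ge\omega/16$, Lemma~\ref{lem:lift} gives $\dr V_1\le-b_1\omega/16+o(1)$. If $V_2\ge\omega$, then $\Xi_2-\iota\ge\omega/2$, because $\iota\le2\Xi_1\le\omega/4$ by condition (i). Lemma~\ref{lem:share} and~\eqref{eq:u} give
\[
\dr V_2\le-\frac{c_1\omega}{2}(\alpha^-+\dr u)+o(1)\le-\frac{c_1\omega\kappa}{8}+o(1).
\]

In the initial state, the events $z_i<\eta_3$ are independent and have probability $o(1)$. So $\Xi_1,\Xi_2\le\omega/32$ with probability $1-e^{-\Omega(m)}$. If $u\le\varepsilon$ for a small enough constant $\varepsilon$, then also $C_2\Phi\le\omega/32$. Lemma~\ref{lem:tokens} covers the $W_y$, and Lemma~\ref{lem:drift} completes the proof.
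\end{proof}

\section{Random Games with Exact Best Responses}

In this section, we show that Theorem~\ref{thm:better} fails for exact best responses. If a constant fraction of the resources is unused, then best responses almost never disturb another player.

\begin{theorem}\label{thm:best}
Fix $\varepsilon>0$ and let $n\le(1-\varepsilon)m$. From every oblivious initial state, the random best response dynamics on $\Gamma(n,m,m)$ terminates after at most $3m/\varepsilon$ steps, with probability tending to one as $m\to\infty$.
\end{theorem}

\begin{proof}
We write the type of a player as a word over $\calR$, in which the $j$-th occurrence of $s$ stands for $d^i_s(j)$. This word is uniform among all words that contain each letter $n$ times. A position is \emph{available} if it is the $(j+1)$-th occurrence of a resource used by exactly $j$ other players. A best response is the first available position. A \emph{repeat} is a position whose letter has occurred earlier. A player is \emph{hit} when another player joins its resource.

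We select players uniformly among all players and let satisfied ones stay. This does not change the distribution of the sequence of moves. If the selected player has no available position among those revealed so far, we reveal further letters until one is available, and call this a \emph{scan}. The position of a player's current delay increases only when the player is hit. So every scan of a player except the first is preceded by a new hit.

During a scan, there are at least $\varepsilon m$ resources without other players, and none of them has been revealed. So each new letter ends the scan with probability at least $\varepsilon$. If $j\le m$ letters of the word are revealed, the next one is a repeat with probability at most $j(n-1)/(mn-j)\le j/m$.

Let $L_0=\lceil(3/\varepsilon)\ln m\rceil$, $R=\lceil\ln^3m\rceil$, and $L=(R+1)L_0$. The \emph{prefix} of a player consists of its first $L$ letters. The player is \emph{special} if its prefix contains a repeat. Let $\mathcal E$ be the event that no prefix contains a letter three times, and that no two prefixes of special players share a letter. A player is special with probability at most $L^2/m$, and this event is invariant under renaming the letters of its word. So $\mathcal E$ fails with probability $O(nL^3/m^2+n^2L^6/m^3)$, which tends to zero.

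We abort the process as soon as a scan reveals $L_0$ letters without ending, more than $R$ repeats have been revealed, or more than $R$ hits have occurred. Until then there are at most $n+R$ scans, every player reveals at most $L$ letters, and all but $R$ players reveal at most $L_0$ letters. The first cause has probability at most $(n+R)m^{-3}$. The expected number of revealed repeats is at most $(nL_0^2+RL^2)/m=O(\ln^2m)$. So by Markov's inequality, the probability of the second cause also tends to zero.

On $\mathcal E$, the third cause cannot come first. Indeed, a move that causes a hit goes to a revealed repeat. It is thus made by a special player and hits exactly one player. After its first selection, a special player uses a resource from its own prefix and is never hit. Its position then decreases with every move and never increases. So every revealed repeat causes at most one hit.

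Hence the process is never aborted, with probability tending to one. Between two hits, a player moves to strictly decreasing revealed positions. The total number of moves is therefore at most $RL$ plus the number of revealed letters. The latter is stochastically dominated by a sum of $n+R\le m$ independent geometric variables with mean $1/\varepsilon$. This sum is at most $2m/\varepsilon$ with probability tending to one, and the theorem follows.
\end{proof}

Combining Theorems~\ref{thm:better} and~\ref{thm:best} separates the two dynamics on the same games.

\begin{corollary}\label{cor:sep}
There is an $\varepsilon>0$ such that, for $(1-2\varepsilon)m\le n\le(1-\varepsilon)m$ and every oblivious initial state, the following holds in $\Gamma(n,m,m)$ with probability tending to one as $m\to\infty$. The random best response dynamics terminates after $O(n)$ steps, whereas the random better response dynamics needs $e^{\Omega(n)}$ steps.
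\end{corollary}

\end{document}
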